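\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oG}{\overline{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\title{Duality for the multidimensional ruin problem: counterexamples, and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $d$ insurance companies is modelled by a random walk regulated in $\R^d_+$, with a reflection matrix $R$ of Harrison--Reiman type. Ruin means that all companies are in deficit at once. Ramasubramanian (arXiv:1412.2657) stated a duality between ruin and a storage network, and deduced a Pollaczek--Khinchine formula. We show that this theorem is false as stated. Its sample path form fails for every $R\neq I$, and its formula for the ruin probability fails, at zero initial capital, in every model satisfying its hypotheses. We give a short self-contained proof of a corrected theorem under the same hypotheses (i.i.d.\ input, unbounded claims, net profit, a strictly positive column of $R^{-1}$). The dual is now a recursion of sets, which reduces to a recursion of vectors if $R=I$ or $d\leq2$. It represents the ruin probability exactly, over finite and infinite horizons, and determines the ladder height distribution. The Pollaczek--Khinchine expression built from this distribution is an upper bound for the ruin probability. The bound is exact if $R=I$, and can be strict otherwise.
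\end{abstract}

\section{Introduction}

For a single insurer, the probability of ruin from capital $a$ equals the probability that an associated storage process in equilibrium exceeds $a$. The proof reverses the increments of a random walk, and a decomposition into ladder heights then gives the Pollaczek--Khinchine formula; see \cite{AA} and Chapter XII of \cite{Fe}.

Ramasubramanian \cite{Ra14} proposed an extension to $d$ companies that cover part of each other's deficits under a treaty. The surplus $Z^{(a)}_n$ and the cumulative deficit $Y^{(a)}_n$ solve a Skorokhod problem in the orthant, with initial capital $a$, increments $U_n$ and reflection matrix $R$. The network is \emph{ruined} at time $n$ (``ss-ruin'' in \cite{Ra14}) if all coordinates of $Y^{(a)}$ increase at that time. Let $\psi(a)$ be the probability that this ever happens. The proposed dual is a storage network $W_n$, starting at $0$, with increments $\hat U_n=-R^{-1}U_n$ and reflection matrix $R^{-1}$. Let $\sigma_{bd}$ be its first return time to the boundary, and let $\gg$ denote strict inequality in every coordinate. The main result of \cite{Ra14} consists of four assertions.
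\begin{description}
\item[(A)] (Theorem 2.7.) If the storage network is driven by the first $n$ increments in reverse order, then ruin occurs at time $n$ if and only if $n<\sigma_{bd}$ and $W_n\gg R^{-1}a$.
\item[(B)] (Theorem 3.6.) $\psi(a)=\Prob(W_n\gg R^{-1}a\text{ for some }n<\sigma_{bd})$.
\item[(C)] (Theorem 3.7.) $\psi(a)=\Prob(M\gg R^{-1}a)$. Here $M$, the value of $Y^{(0)}$ at its last ruin time, is a geometric sum of ladder heights.
\item[(D)] (Theorem 3.8.) The ladder height distribution is the law of $\hat U_1$ restricted to the open orthant.
\end{description}

Our aim was a simpler proof of this result. \emph{No proof of it as stated is possible, since each of the four assertions is false.} Assertion (A) holds for all inputs only when $R=I$ (Proposition~\ref{Prop:A}). Assertion (B) at $a=0$, and assertion (D), fail in every model satisfying the hypotheses, even for $d=1$. The equality in (C) holds for $R=I$ but not in general (Proposition~\ref{Prop:BCD} and Example~\ref{Ex:CL}).

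We prove a corrected result instead, with no additional hypothesis. We replace $W_n$ by an explicit recursion of subsets $\cD_n$ of the cone $R^{-1}\R^d_+$, and $\sigma_{bd}$ by the first time $\sigma\geq1$ at which this set is empty. The analogue of (A) then holds (Theorem~\ref{Th:path}), and
\[
\psi(a)=\lim_{n\to\infty}\Prob(R^{-1}a\in\cD_n)
=\frac1{\E\sigma}\sum_{n\geq1}\Prob(R^{-1}a\in\cD_n,\ n<\sigma)
\leq\Prob(M\gg R^{-1}a),
\]
with equality throughout if $R=I$ (Theorems~\ref{Th:dual} and \ref{Th:PK}). The ladder height distribution is determined by the occupation measure of $W$ before time $\sigma$. The proof consists of one induction and a decomposition at the last ruin time. It uses no result of \cite{Ra14}, and it needs neither the auxiliary complementarity problems nor the a priori bounds on the Skorokhod map used there.

A journal version of \cite{Ra14} appeared as \cite{Ra16}. In a later note \cite{Ra21} the author reported that its ladder height expression is erroneous, and gave new expressions for the ladder height distribution and the ruin probability. So the discovery of that error is his. We have not had access to the full texts of \cite{Ra16,Ra21}, and cannot say how far they overlap with the other corrections made here. All our statements about (A)--(D) refer to \cite{Ra14}.

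The methods have well known sources. Duality for monotone processes and recursions is due to Siegmund \cite{Si} and Asmussen and Sigman \cite{AS}. The idea of a set-valued dual in several dimensions comes from B{\l}aszczyszyn and Sigman \cite{BS}. For the orthant with normal reflection see also \cite{BBRW}. Harrison \cite{Ha} relates the law of an obliquely reflected Brownian motion in the quadrant to the probability that a dual process reaches the origin; the case $d=2$ below is close to that in spirit. Lemma~\ref{Lem:least} is the classical least element property of complementarity problems \cite{CPS}, proved by a fixed point iteration of the kind used in \cite{HR}. The relation between ladder heights and occupation measure follows Feller's duality lemma \cite{Fe} and the dual pairs of stopping times of Greenwood and Shaked \cite{GS}. What we add is the explicit dual for this model, and the counterexamples.

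Section 2 treats sample paths. Section 3 treats random input and ends with examples.

\subsection{Hypotheses}

We write $(x)_i$ for the coordinates of $x\in\R^d$, $e_i$ for the unit vectors, and $\one=\sum_ie_i$. The symbols $\leq,\vee,\wedge$ are understood coordinatewise. Put $G=\{x\gg0\}$, $\oG=\{x\geq0\}$ and $\inf\emptyset=\infty$. The following are the hypotheses of Theorems 3.6--3.8 of \cite{Ra14}, with their original labels.
\begin{description}
\item[(H1)] $R=I-Q$, where $Q=P^t$ has nonnegative entries, zero diagonal and spectral radius less than $1$.
\item[(H2)] Some column of $R^{-1}$ belongs to $G$.
\item[(H3)--(H5)] The interarrival times $A_n\in(0,\infty)$ and the claim vectors $X_n\in\oG$ form two i.i.d.\ sequences, independent of each other.
\item[(H6)] Every coordinate of $X_1$ has unbounded support.
\item[(H8)] $A_1$ and $X_1$ are integrable, and the premium vector $c\in G$ satisfies $\E(A_1c-X_1)\gg0$.
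\end{description}
Under (H1) we have $R^{-1}=\sum_{m\geq0}Q^m$, so $R^{-1}x\geq x$ whenever $x\geq0$.

\section{Deterministic setup}

Throughout this section we assume (H1) and nothing else.

\subsection{SP and LCP}

A pair $(\xi,\zeta)$ solves the linear complementarity problem $LCP(\eta,R)$ if $\zeta=\eta+R\xi$ and $\xi\wedge\zeta=0$. Given $a\in\oG$ and $u_1,u_2,\ldots\in\R^d$, the Skorokhod problem (SP) asks for sequences with $y^{(a)}_0=0$, $z^{(a)}_0=a$ and
\begin{equation}\label{SP}
z^{(a)}_k=z^{(a)}_{k-1}+u_k+R\,\Delta y^{(a)}_k,\qquad \Delta y^{(a)}_k\wedge z^{(a)}_k=0,
\end{equation}
where $\Delta y^{(a)}_k=y^{(a)}_k-y^{(a)}_{k-1}$. We shall work in the coordinates $R^{-1}z$, in which the state space is the closed convex cone
\[
C=R^{-1}\oG=\{q:q\geq Qq\}\subseteq\oG .
\]

\begin{Lemma}\label{Lem:least}
For each $x\in\R^d$ the set $\{q\in C:q\geq x\}$ has a least element $\pi(x)$. The pair $(\pi(x)-x,\,R\pi(x))$ is the unique solution of $LCP(Rx,R)$.
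\end{Lemma}

\begin{proof}
With $q=R^{-1}\zeta$, the problem reads $\xi=q-x$ and $(q-x)\wedge(q-Qq)=0$. The second condition says that $q$ is a fixed point of the continuous monotone map $q\mapsto x\vee Qq$. Every fixed point lies in $C$ and dominates $x$.

The iterates of this map from $0$ increase, and stay below every $q'\in C$ with $q'\geq x$. One such $q'$ is $R^{-1}(x\vee0)$. So they converge to a fixed point $\pi(x)$, which is the least element. If $q$ is any fixed point, then $r=q-\pi(x)$ satisfies $0\leq r\leq Qr$. Hence $r\leq Q^mr\to0$, and $r=0$.
\end{proof}

Thus \eqref{SP} has a unique solution, and $q_k=R^{-1}z^{(a)}_k$ satisfies
\begin{equation}\label{rec}
q_0=R^{-1}a,\qquad q_k=\pi(q_{k-1}+R^{-1}u_k).
\end{equation}
Call $D\subseteq C$ a \emph{lower set} if it contains every point of $C$ that lies below one of its points. A lower set is nonempty exactly when it contains $0$. Since $\pi(x)$ is a least element, every lower set $D$ satisfies
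\begin{equation}\label{key}
\pi(x)\in D\iff x\leq x'\text{ for some }x'\in D .
\end{equation}

\subsection{Ruin}

We say that the network is \emph{ruined at time} $k\geq1$ if $\Delta y^{(a)}_k\gg0$. It continues to evolve afterwards, and may be ruined again. Ruin at time $k$ forces $q_k=0$, and $\pi(x)=0$ for all $x\leq0$. Therefore, by \eqref{SP} and \eqref{rec},
\begin{equation}\label{crit}
\text{ruin at time }k\iff q_{k-1}\ll-R^{-1}u_k .
\end{equation}
Summing \eqref{SP} shows that at a ruin time $k$,
\begin{equation}\label{yk}
y^{(a)}_k=-R^{-1}(a+u_1+\cdots+u_k).
\end{equation}

\subsection{The dual storage network}

Let $\hat u_1,\hat u_2,\ldots$ be a finite or infinite sequence in $\R^d$, and put $s_k=\hat u_1+\cdots+\hat u_k$.

The storage network of \cite{Ra14} starts at $w_0=0$, and $w_k$ is the second member of the solution of $LCP(w_{k-1}+\hat u_k,R^{-1})$. It is well defined, because $(\xi,\zeta)$ solves $LCP(\eta,R^{-1})$ exactly when $(\zeta,\xi)$ solves $LCP(-R\eta,R)$. If either of $w_k$ and $w_{k-1}+\hat u_k$ lies in $G$, the two are equal. So $\sigma_{bd}=\inf\{k\geq1:w_k\notin G\}$ satisfies
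\begin{equation}\label{sbd}
\sigma_{bd}=\inf\{k\geq1:s_k\notin G\},\qquad w_k=s_k\quad\text{for }k<\sigma_{bd}.
\end{equation}

Our dual is defined by $D_0=\emptyset$ and
\begin{equation}\label{dual}
D_k=\begin{cases}
\{b\in C: b\ll\hat u_k\}&\text{if }D_{k-1}=\emptyset,\\[2pt]
\{b\in C: b\leq x+\hat u_k\text{ for some }x\in D_{k-1}\}&\text{if }D_{k-1}\neq\emptyset.
\end{cases}
\end{equation}
Put $\sigma=\inf\{k\geq1:D_k=\emptyset\}$. One may think of $d$ depots that receive the net inputs $\hat u_k$, may discard stock, and must keep their stock vector in $C$. Then $D_k$ lists the attainable stock vectors, and the system starts afresh when there are none.

Each $D_k$ is a lower set. By induction, $b\ll s_k$ for all $b\in D_k$ when $1\leq k<\sigma$. Taking $b=0$ and using \eqref{sbd}, we obtain
\begin{equation}\label{compare}
\sigma\leq\sigma_{bd},\qquad b\ll s_k=w_k\quad\text{for }b\in D_k,\ 1\leq k<\sigma .
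\end{equation}

The set $D_k$ is described by a single vector under the following condition, which says that no company supports more than one other.
\begin{description}
\item[(V)] Each row of $Q$ has at most one nonzero entry.
\end{description}
It holds if $R=I$ or $d\leq2$. Under (V) we have $Q(x\vee x')=Qx\vee Qx'$, so $C$ is closed under $\vee$. For $x\in G$ the nonempty compact set $\{b\in C:b\leq x\}$ therefore has a greatest element $g(x)$. Put $g(x)=0$ for $x\notin G$, and define
\begin{equation}\label{wstar}
w^*_0=0,\qquad w^*_k=g(w^*_{k-1}+\hat u_k).
\end{equation}
If $R=I$, then $g(x)=x$ on $G$. In that case $w^*$ follows the rule for $w$, except that all depots are emptied as soon as one of them is.

\begin{Proposition}\label{Prop:vector}
Under {\rm(H1)} and {\rm(V)}, $D_k=\{b\in C:b\ll w^*_k\}$ for all $k$.
\end{Proposition}

\begin{proof}
For $b\in C$ and $x\in\R^d$ we have $b\ll x$ if and only if $b\ll g(x)$. Indeed, either relation forces $x\in G$, so that $g(x)\leq x$. And if $b\ll x$, then for small $\varepsilon>0$ the point $b+\varepsilon R^{-1}\one\in C$ lies below $x$, hence below $g(x)$. The case $b=0$ shows that $g$ takes values in $\{0\}\cup(C\cap G)$.

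The assertion holds for $k=0$. Assuming it for $k-1$, it now suffices to show that $D_k=\{b\in C:b\ll w^*_{k-1}+\hat u_k\}$. If $w^*_{k-1}=0$, this is the first line of \eqref{dual}. Otherwise $w^*_{k-1}\in C\cap G$, and $tw^*_{k-1}\in D_{k-1}$ for $0\leq t<1$. So $b-\hat u_k$ lies below a point of $D_{k-1}$ exactly when $b-\hat u_k\ll w^*_{k-1}$.
\end{proof}

\subsection{The connection}

Fix $n\geq1$ and $u_1,\ldots,u_n$, and drive the duals by the reversed input
\[
\hat u_k=-R^{-1}u_{n+1-k},\qquad1\leq k\leq n .
\]

\begin{Theorem}\label{Th:path}
Assume {\rm(H1)}, and let the initial capital be $a\in\oG$.

(i) Ruin occurs at some time $k\leq n$ if and only if $R^{-1}a\in D_n$.

(ii) Ruin occurs at time $n$ if and only if $n<\sigma$ and $R^{-1}a\in D_n$.
\end{Theorem}

\begin{proof}
Put $b=R^{-1}a$. We use induction on $n$. For $n=1$ both statements are \eqref{crit}. Let $n\geq2$. After one step the network is in state $q_1=\pi(b-\hat u_n)$, and the remaining input $u_2,\ldots,u_n$ reverses to $\hat u_1,\ldots,\hat u_{n-1}$. By the induction hypothesis,
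\begin{align*}
\text{ruin at one of the times }2,\ldots,n&\iff q_1\in D_{n-1},\\
\text{ruin at time }n&\iff n-1<\sigma\text{ and }q_1\in D_{n-1}.
\end{align*}

Suppose $D_{n-1}=\emptyset$. Then both sides of (ii) are false. Ruin is possible only at time $1$, and by \eqref{crit} it occurs exactly when $b\ll\hat u_n$, that is, when $b\in D_n$. This is (i).

Suppose $D_{n-1}\neq\emptyset$. By \eqref{key} and \eqref{dual}, $q_1\in D_{n-1}$ if and only if $b\in D_n$. This gives (ii), since $b\in D_n$ excludes $\sigma=n$. It also gives (i), since ruin at time $1$ implies $q_1=0\in D_{n-1}$.
\end{proof}

\begin{Corollary}\label{Cor:path}
Assume {\rm(H1)}, and let $a\in\oG$.

(i) The network started from $0$ is ruined at time $n$ if and only if $n<\sigma$. In that case $n<\sigma_{bd}$ and $y^{(0)}_n=s_n=w_n$.

(ii) If the network started from $a$ is ruined at time $n$, then so is the network started from $0$, and $y^{(0)}_n\gg R^{-1}a$.

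(iii) If $R=I$, then $\sigma=\sigma_{bd}$ and the converse of (ii) holds.
\end{Corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{Th:path}(ii), \eqref{yk} and \eqref{compare}. If $R=I$, then $w^*_k=s_k$ for $k<\sigma_{bd}$, and $w^*_k=0$ for $k=\sigma_{bd}$. By Proposition~\ref{Prop:vector}, $\sigma=\sigma_{bd}$, and $D_n=\{b\geq0:b\ll s_n\}$ when $n<\sigma$. Theorem~\ref{Th:path}(ii) now gives the converse.
\end{proof}

So the ``only if'' half of (A) is always true, and all of (A) is true for $R=I$. For no other matrix does it hold.

\begin{Proposition}\label{Prop:A}
Let $R\neq I$ satisfy {\rm(H1)}, and let $a\in\oG$. There is an input $u_1,u_2$ for which $2<\sigma_{bd}$ and $w_2\gg R^{-1}a$, although the network started from $a$ is ruined at neither time.
\end{Proposition}

\begin{proof}
Choose $i\neq j$ and $\varepsilon$ with $0<\varepsilon<Q_{ij}$. Put $b=R^{-1}a$, and choose the input so that
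\[
\hat u_1=e_j+\varepsilon\one,\qquad\hat u_2=b-e_j .
\]
Then $s_1\gg0$ and $s_2=b+\varepsilon\one\gg b$, so \eqref{sbd} gives the first two statements. On the other hand $q_1=\pi(e_j)\geq Q\pi(e_j)\geq Qe_j$, whence $(q_1)_i\geq Q_{ij}>\varepsilon=(\hat u_1)_i$. Thus $q_1\neq0$, which excludes ruin at time $1$, and \eqref{crit} excludes ruin at time $2$.
\end{proof}

\begin{Remark}
(i) In our notation, the proof of Lemma 2.6 in \cite{Ra14} passes from $w\gg0$ and $w\gg x$ to $w\gg\pi(x)$. This is valid for $R=I$, where $\pi(x)=x\vee0$. It can fail when $w\notin C$.

(ii) Two weaker notions of ruin also appear in \cite{Ra14}: $z^{(a)}_k=0$ with $\Delta y^{(a)}_k\neq0$, and $z^{(a)}_k=0$ alone. Theorem~\ref{Th:path} and its proof apply to them as well. One replaces $\ll$, in \eqref{crit} and \eqref{dual}, by ``$\leq$ and $\neq$'' or by $\leq$, respectively.
\end{Remark}

\section{Stochastic setup}

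Throughout this section we assume (H1)--(H6) and (H8).

\subsection{The network and its dual}

Let $Y^{(a)},Z^{(a)}$ solve \eqref{SP} with input $U_k=A_kc-X_k$, and let $\cF_n$ be generated by $U_1,\ldots,U_n$. For $n\geq1$ let $E^a_n$ be the event that the network started from $a$ is ruined at time $n$, and put $E^0_0=\Omega$. Write $\varrho^{(a)}\geq1$ for the first ruin time, and
\[
\psi(a)=\Prob(\varrho^{(a)}<\infty),\qquad p=\psi(0).
\]
(In \cite{Ra14} the letter $p$ denotes a different number, $\Prob(E^0_1)$.)

Put $\hat U_k=-R^{-1}U_k$. Let $S_n,W_n,\sigma_{bd},\cD_n,\sigma$, and under (V) also $W^*_n$, be the objects of Section 2.3 driven by $\hat U_1,\hat U_2,\ldots$ in this order. By Theorem~\ref{Th:path}, $\{b\in\cD_n\}$ is a ruin event for the input $U_n,\ldots,U_1$. It is therefore measurable, since $\pi$ is a pointwise limit of continuous maps.

For fixed $n$, reversing $U_1,\ldots,U_n$ preserves their joint law. So Theorem~\ref{Th:path}(ii) and Corollary~\ref{Cor:path}(i) give, for Borel sets $B$,
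\begin{align}
\Prob(E^a_n)&=\Prob(R^{-1}a\in\cD_n,\ n<\sigma),&&n\geq1,\label{law1}\\
\Prob(E^0_n,\ Y^{(0)}_n\in B)&=\Prob(W_n\in B,\ n<\sigma),&&n\geq0.\label{law2}
\end{align}

\subsection{The probability of ruin}

\begin{Lemma}\label{Lem:basic}
Let $a\in\oG$.

(i) $\Prob(E^a_n\mid\cF_{n-1})>0$ almost surely, for every $n\geq1$.

(ii) Almost surely only finitely many $E^a_n$ occur, and $\psi(a)\to0$ as $|a|\to\infty$.

(iii) If $F\in\cF_n$ and $F\subseteq E^a_n$, then
\[
\Prob(F,\text{ no }E^a_m\text{ with }m>n\text{ occurs})=(1-p)\Prob(F).
\]
\end{Lemma}

\begin{proof}
(i) By (H2) choose $k$ with $R^{-1}e_k\gg0$. Since $\hat U_1\geq(X_1)_kR^{-1}e_k-A_1R^{-1}c$, and $(X_1)_k$ is unbounded and independent of $A_1$, we have $\Prob(\hat U_1\gg x)>0$ for every $x$. By \eqref{crit}, $E^a_n=\{\hat U_n\gg R^{-1}Z^{(a)}_{n-1}\}$, and $\hat U_n$ is independent of $\cF_{n-1}$.

(ii) By (H8), $\E\hat U_1\ll0$. So by the strong law every coordinate of $S_n$ tends to $-\infty$ almost surely. On $E^a_n$ we have $S_n\geq R^{-1}a\geq a$, by \eqref{yk}. This gives the first statement, and also $\psi(a)\leq\Prob(\sup_nS_n\geq a)\to0$.

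(iii) On $F$ the network is at $0$ at time $n$, and the later input is independent of $\cF_n$ and has the original law.
\end{proof}

\begin{Theorem}\label{Th:dual}
Assume {\rm(H1)--(H6), (H8)}, and let $a\in\oG$. Then
\begin{equation}\label{finite}
\Prob(\varrho^{(a)}\leq n)=\Prob(R^{-1}a\in\cD_n),\qquad n\geq1 .
\end{equation}
Moreover $0<\psi(a)\leq p<1$, $\E\sigma=1/(1-p)$, and
\begin{equation}\label{psi}
\psi(a)=\lim_{n\to\infty}\Prob(R^{-1}a\in\cD_n)=\frac1{\E\sigma}\sum_{n\geq1}\Prob(R^{-1}a\in\cD_n,\ n<\sigma).
\end{equation}
If {\rm(V)} holds, the event $\{R^{-1}a\in\cD_n\}$ equals $\{W^*_n\gg R^{-1}a\}$.
\end{Theorem}

\begin{proof}
Theorem~\ref{Th:path}(i) and reversal give \eqref{finite}, and hence the limit in \eqref{psi}. By Lemma~\ref{Lem:basic}(ii), a network that is ever ruined almost surely has a last ruin time. Decomposing by this time and using Lemma~\ref{Lem:basic}(iii), we get
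\begin{equation}\label{last}
\psi(a)=\sum_{n\geq1}(1-p)\Prob(E^a_n).
\end{equation}
Take $a=0$, add $1-p$ to both sides and use \eqref{law2}. This gives
\[
1=\sum_{n\geq0}(1-p)\Prob(\sigma>n),
\]
so $p<1$ and $\E\sigma=1/(1-p)$. Now \eqref{last} and \eqref{law1} give the series in \eqref{psi}. The bounds $0<\psi(a)\leq p$ come from Lemma~\ref{Lem:basic}(i) and Corollary~\ref{Cor:path}(ii). The last statement is Proposition~\ref{Prop:vector}.
\end{proof}

\subsection{Pollaczek--Khinchine formula}

Let $\tau_0=0$, and let $\tau_1,\tau_2,\ldots$ be the successive ruin times of the network started from $0$, with $\tau_k=\infty$ if there are fewer than $k$. Their number $N$ is almost surely finite. As in \cite{Ra14}, define $M$ and the \emph{ladder height distribution} $\alpha_+$ by
\[
M=Y^{(0)}_{\tau_N},\qquad\alpha_+(B)=\Prob(\tau_1<\infty,\ Y^{(0)}_{\tau_1}\in B).
\]
Thus $\alpha_+$ is a measure on $G$ of total mass $p$. We put $\alpha_+^{*0}=\delta_0$.

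\begin{Theorem}\label{Th:PK}
Assume {\rm(H1)--(H6), (H8)}.

(i) $\Prob(N=k)=(1-p)p^k$ for $k\geq0$, and for Borel sets $B$,
\begin{equation}\label{lawM}
\Prob(M\in B)=(1-p)\sum_{k\geq0}\alpha_+^{*k}(B)=\frac1{\E\sigma}\sum_{n\geq0}\Prob(W_n\in B,\ n<\sigma).
\end{equation}

(ii) The ladder height distribution is determined by
\[
\int e^{\mathrm{i}\langle\theta,x\rangle}\alpha_+(dx)=1-\Big(\E\sum_{n=0}^{\sigma-1}e^{\mathrm{i}\langle\theta,W_n\rangle}\Big)^{-1},\qquad\theta\in\R^d .
\]

(iii) For $a\in\oG$,
\begin{equation}\label{PK}
\psi(a)\leq\Prob(M\gg R^{-1}a)=(1-p)\sum_{k\geq1}\alpha_+^{*k}(\{x\gg R^{-1}a\}).
\end{equation}
If $R=I$, then equality holds in \eqref{PK}, and $\sigma=\sigma_{bd}$ in (i) and (ii).
\end{Theorem}

\begin{proof}
At each finite $\tau_k$ the network is at $0$, and the later input is an independent copy of the original one. Hence
\begin{equation}\label{conv}
\Prob(\tau_k<\infty,\ Y^{(0)}_{\tau_k}\in B)=\alpha_+^{*k}(B),
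\end{equation}
and $\Prob(N=k,\ M\in B)=(1-p)\alpha_+^{*k}(B)$. This gives the law of $N$ and the first equality in \eqref{lawM}. Summing \eqref{conv} over $k$ and using \eqref{law2}, we get
\[
\sum_{k\geq0}\alpha_+^{*k}(B)=\sum_{n\geq0}\Prob(E^0_n,\ Y^{(0)}_n\in B)=\sum_{n\geq0}\Prob(W_n\in B,\ n<\sigma),
\]
which completes (i). These measures are finite, and taking Fourier transforms gives (ii).

By Corollary~\ref{Cor:path}, $E^a_n\subseteq E^0_n\cap\{Y^{(0)}_n\gg R^{-1}a\}$ for $n\geq1$, and if $R=I$ the two events coincide and $\sigma=\sigma_{bd}$. Since $Y^{(0)}$ is nondecreasing, the union over $n$ of the right sides is $\{M\gg R^{-1}a\}$, up to a null set. This proves (iii).
\end{proof}

We can now disprove (B), (C) and (D).

\begin{Proposition}\label{Prop:BCD}
Assume {\rm(H1)--(H6), (H8)}.

(i) Assertion {\rm(B)} fails at $a=0$, and {\rm(D)} fails. Indeed,
\[
\Prob(W_n\gg0\text{ for some }n<\sigma_{bd})=\Prob(\hat U_1\in G)<\psi(0)=\alpha_+(G).
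\]

(ii) Suppose that $R\neq I$ and that the support of $\hat U_1$ contains $G$. Then $\psi(a)<\Prob(M\gg R^{-1}a)$ for every $a\in G$.
\end{Proposition}

\begin{proof}
(i) By \eqref{sbd} and \eqref{crit}, the first event is $\{\sigma_{bd}>1\}=\{\hat U_1\in G\}=E^0_1$. Its probability is at most $p<1$, so Lemma~\ref{Lem:basic}(i) gives $\Prob(E^0_2\setminus E^0_1)>0$. Hence $\Prob(E^0_1)<p$.

(ii) Put $b=R^{-1}a\gg0$, and choose $i\neq j$ with $Q_{ij}>0$. Consider the event
\begin{equation}\label{F}
F=\big\{\hat U_1\gg0,\ \ \hat U_2\gg0,\ \ S_2\gg b,\ \ (\hat U_2)_i<Q_{ij}\,(b-\hat U_1)_j\big\}.
\end{equation}
These strict inequalities hold at $\hat U_1=b-te_j$, $\hat U_2=te_j+\varepsilon\one$, if $0<t<(b)_j$ and $0<\varepsilon<tQ_{ij}$. So $\Prob(F)>0$.

On $F$ the network started from $0$ is ruined at times $1$ and $2$, and $M\geq S_2\gg b$. For the network started from $a$, the state $q_1=\pi(b-\hat U_1)$ satisfies
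\[
(q_1)_i\geq Q_{ij}(q_1)_j\geq Q_{ij}(b-\hat U_1)_j>(\hat U_2)_i>0,
\]
so it is ruined at neither time. With probability $(1-p)\Prob(F)$, the event $F$ occurs and the network started from $0$ is not ruined after time $2$. By Corollary~\ref{Cor:path}(ii), the network started from $a$ is then never ruined. As ruin from $a$ implies $M\gg b$, we conclude that
\[
\Prob(M\gg b)-\psi(a)\geq(1-p)\Prob(F)>0 .\qedhere
\]
\end{proof}

\begin{Remark}
Assertion (B) fails even for $R=I$, where (A) is true. The reason is that the reversal depends on $n$. It matches the probabilities of the events in (A) for each $n$, but not the probabilities of their unions over $n$. Likewise, the limit of $\Prob(W_n\gg R^{-1}a,\ n<\sigma_{bd})$, which Theorem 3.8 of \cite{Ra14} identifies with $\psi(a)$, is $0$, because $\sigma_{bd}<\infty$ almost surely. For $R=I$, \eqref{lawM} and \eqref{PK} show that one obtains $\psi(a)$ by summing these probabilities over $n$ and dividing by $\E\sigma_{bd}$.
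\end{Remark}

\subsection{Examples}

\begin{Example}[One company]
Let $d=1$. Then $W^*_n=W_n=(W_{n-1}+\hat U_n)\vee0$, and Theorems~\ref{Th:dual} and \ref{Th:PK} are the classical duality and Pollaczek--Khinchine formula. Take $c=2$, and let $A_1,X_1$ be exponential with mean $1$. It is well known that $\psi(a)=\frac12e^{-a/2}$; see \cite{AA}. Assertion (D) would give the ladder height density $\frac13e^{-x}$, and hence the value $\frac13e^{-2a/3}$.
\end{Example}

\begin{Example}[Two Cram\'er--Lundberg companies]\label{Ex:CL}
Let $d=2$, $Q_{12}=Q_{21}=\frac12$ and $c=(1,1)$. Let $A_1$ be exponential with mean $1$. Each claim is exponential with mean $1$ and is assigned to one of the two companies by an independent fair coin. All the hypotheses hold, as does (V). For $x\in G$,
\[
g(x)=\big((x)_1\wedge2(x)_2,\ (x)_2\wedge2(x)_1\big),
\]
and $\psi(a)=\lim_n\Prob(W^*_n\gg R^{-1}a)$ with $W^*$ given by \eqref{wstar}.

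Now take $a=(4,4)$, so that $b=R^{-1}a=(8,8)$. The values $U_1=(2,-7)$ and $U_2=(-7,2)$ lie in the support of the input. They give $\hat U_1=(2,8)$ and $\hat U_2=(8,2)$, which satisfy the inequalities in \eqref{F} with $i=2$, $j=1$. So $\Prob(F)>0$, and the proof of Proposition~\ref{Prop:BCD}(ii) gives $\psi(a)<\Prob(M\gg R^{-1}a)$. Thus (C) fails within the class of Cram\'er--Lundberg networks that motivates \cite{Ra14}.
\end{Example}

\begin{Example}[One company supporting two others]
Without (V), a single vector need not describe the dual. Let $d=3$ and $Q_{31}=Q_{32}=1$, with all other entries $0$. Then $C=\{x\geq0:(x)_3\geq(x)_1+(x)_2\}$. Take $\hat u_1=(5,5,5)$ and $\hat u_2=(0,0,3)$. The set $D_1$ contains $(3,0,3)$ and $(0,3,3)$, so $D_2$ contains $(3,0,6)$ and $(0,3,6)$. Their maximum $(3,3,6)$ lies in $C$. It does not lie in $D_2$, because every $x\in D_1$ has $(x)_1+(x)_2<5$. By Theorem~\ref{Th:path}(i), for this input there is no vector $w$ such that, for all $a\in\oG$, ruin by time $2$ is equivalent to $w\gg R^{-1}a$.
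\end{Example}

\end{document}
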